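\documentclass[smallextended,envcountsect]{svjour3}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\rset}{\mathbb{R}}
\newcommand{\prox}{\operatorname{prox}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\spn}{\operatorname{span}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{algorithm}[theorem]{Algorithm}

\begin{document}

\title{Sample complexity of finding the nearest solution of a stochastic convex problem under linear regularity or weak sharp minima}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sample complexity of finding the nearest solution}
\institute{}
\maketitle

\begin{abstract}
We ask how many sampled functions are needed to find exactly the solution of a stochastic convex problem in $\rset^d$ that is nearest to a given point. The optimal set may be any closed convex set. We consider two regimes in which stochastic first order methods converge linearly. For convex feasibility problems with linear regularity constant $\chi$, we show that $\chi\ln(2d/\delta)$ samples suffice with probability $1-\delta$, and that the order $\chi\log d$ is optimal. This covers objectives with quadratic growth and a strong stochastic bounded gradient condition. The second regime is a weak sharp minimum of modulus $\mu$, with subgradients of second moment at most $B^2$ on the optimal set. Put $\kappa=\max\{1,B/\mu\}$. Given these constants and a bound $R$ on the initial distance, $O(\kappa^2\sqrt{d\log d})$ samples determine the nearest solution exactly with probability $0.9$. Our estimator does not run in polynomial time, but with the same sample size a single randomly perturbed proximal step returns some exact solution. Conversely, for $\kappa$ and $d$ above absolute constants and $\epsilon\le1/16$, every method needs $\Omega(\kappa^2\min\{\epsilon^{-2},\sqrt d\})$ samples to locate the nearest solution within $\epsilon R$. This lower bound is tight up to a factor $\sqrt{\log d}$.
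\end{abstract}

\section{Introduction}

Many stochastic convex problems have a whole set $X^*$ of solutions. Examples are underdetermined linear systems, convex feasibility problems and piecewise linear loss minimization. For this reason the analysis of stochastic first order methods often replaces strong convexity by a growth condition relative to $X^*$. Necoara \cite{Nec} combined such conditions with a stochastic bounded gradient condition and identified two regimes of linear convergence. In the first, the objective grows quadratically and the stochastic gradients vanish on $X^*$. Its model case is convex feasibility under linear regularity \cite{NRP}. In the second, the noise persists on $X^*$, but the minimum is weak sharp \cite{BF}, and restarted methods converge linearly (see also \cite{XLY}). Neither rate depends on the dimension.

These results say that the iterates approach $X^*$. They do not provide an exact solution after finitely many samples. Nor do they provide a prescribed solution, such as the one of least norm. A motivation for the proximal point method in \cite{Nec} is that a sampled function carries more information than one of its gradients. We therefore ask what can be done with all of this information: \emph{how many sampled functions determine exactly the projection $\bar x_0$ of a given point $x_0\in\rset^d$ onto $X^*$?} The two regimes turn out to have exponentially different answers.

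\begin{itemize}
\item[(i)] Under linear regularity with constant $\chi$, minimizing a fixed strictly convex function over $\chi\ln(2d/\delta)$ sampled constraints gives its exact minimizer over all the constraints, with probability $1-\delta$. The constraints may be infinitely many arbitrary closed convex sets. The order $\chi\log d$ cannot be improved. The same holds in the first regime of \cite{Nec}.

\item[(ii)] Under a weak sharp minimum with condition number $\kappa$ and a known bound $R\ge\|x_0-\bar x_0\|$, let $n^*(\epsilon)$ be the number of samples needed to find $\bar x_0$ within distance $\epsilon R$ with probability $0.9$. For $\kappa$ and $d$ above absolute constants and $0\le\epsilon\le1/16$ we prove, up to absolute constants,
\begin{equation}\label{main}
\kappa^2\min\{\epsilon^{-2},\sqrt d\}\ \lesssim\ n^*(\epsilon)\ \lesssim\ \kappa^2\min\{\epsilon^{-2},\sqrt{d\ln d}\}.
\end{equation}
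\end{itemize}

Our main result is (ii). It describes an abrupt transition. For $\kappa^2\lesssim n\lesssim\kappa^2\sqrt d$, the best possible error is of order $\kappa R/\sqrt n$, although the distance to the set $X^*$ can be reduced at a linear rate. At $n$ of order $\kappa^2\sqrt{d\ln d}$, the error becomes zero. The bounds do not involve the number of scenarios or the shape of $X^*$.

Exact recovery from samples goes back to Shapiro and Homem-de-Mello \cite{SH}. They showed that the sample average approximation is eventually exact if the solution is unique and sharp, or if the problem is polyhedral with finitely many scenarios. The explicit sample sizes in \cite[Sect.~5.3]{SDR} grow linearly with $d$. For general weak sharp minima, no sample size depending only on $d$ and $\kappa$ makes all empirical minimizers optimal (Example 2 below). For approximate solutions, plain empirical minimization needs a number of samples linear in $d$ in the worst case \cite{Fel,CLY,BL}, and regularization removes this dependence \cite{LT}. Recently, Areces, Duchi and Sommers \cite{ADS1,ADS2} studied how to find nearly stationary points of stochastic convex problems, in particular by random linear perturbations. Under a weak sharp minimum such points are optimal, so their work is the closest to our Theorem \ref{th:one}. For random constraints, the scenario approach gives violation probability $\epsilon$ from about $d/\epsilon$ samples \cite{CG}, and random projection methods converge in the limit under linear regularity \cite{Ned}. For affine constraints, the order of the bound in (i) follows from the matrix Chernoff inequality \cite{Tro}. We are not aware of published versions of (i) for general convex sets, or of either $\sqrt d$ bound in \eqref{main}.

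Our main tool is a decomposition of a vector in a convex cone into pieces that lie deep inside their own faces (Lemma \ref{lem:deep}). It resembles the walk to lower dimensional faces used in discrepancy theory \cite{LM}. It lets us correct a residual repeatedly with fresh samples, as in the golfing scheme of Gross \cite{Gro}, without leaving the cone.

\medskip\noindent\textit{Content}: The rest of this section fixes the model and the assumptions. Section 2 treats linear regularity. Section 3 gives the estimators for weak sharp minima, and Section 4 proves the lower bound and \eqref{main}.

\subsection{Problem formulation}

We consider the problem
\begin{equation}\label{prob}
F^*=\min_{x\in X}F(x),\qquad F(x)=\E[F(x,\xi)],
\end{equation}
where $X\subseteq\rset^d$ is closed and convex. Each $F(\cdot,\xi):\rset^d\to\rset$ is convex, and each $F(x,\cdot)$ is integrable on a complete probability space. The optimal set $X^*$ is nonempty, and $\bar x=\Pi_{X^*}(x)$ is the projection of $x$ onto it. An \emph{estimator} receives $X$, the constants of the problem and $n$ independent functions $F(\cdot,\xi_1),\dots,F(\cdot,\xi_n)$, and it may randomize. This includes every stochastic gradient or proximal method that draws $n$ samples, however often it reuses them. We write
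\[
F_n(x)=\frac1n\sum_{i=1}^nF(x,\xi_i)+I_X(x),\qquad \prox_\Psi(x)=\arg\min_y\ \Psi(y)+\frac12\|y-x\|^2,
\]
where $I_X$ is the convex indicator function and $\|\cdot\|$ is the Euclidean norm. The normal cone of a convex set $Q$ at $p$ is $N_Q(p)$, its support function is $h_Q$, and the polar of a cone $N$ is $N^\circ$. The letters $c_0,c_1,\dots$ denote positive absolute constants, which we do not optimize.

\subsection{Main assumptions}

We use the two conditions of \cite{Nec}.

\begin{assumption}\label{as1}
There are $B,L\ge0$ such that, for every $x\in X$ and every measurable selection $\nabla F(x,\xi)\in\partial F(x,\xi)$,
\[ \E\|\nabla F(x,\xi)\|^2\le B^2+L(F(x)-F^*). \]
\end{assumption}

\begin{assumption}\label{as2}
There are $\mu>0$ and $\nu\in\{1,2\}$ such that
\[ F(x)-F^*\ge\frac\mu\nu\|x-\bar x\|^\nu\qquad\forall x\in X. \]
\end{assumption}

The first regime is $\nu=2$ with $B=0$, in which case Assumption \ref{as1} is called the strong stochastic bounded gradient condition. The second regime is $\nu=1$, a weak sharp minimum. There we put $\kappa=\max\{1,B/\mu\}$. We then need Assumption \ref{as1} only on $X^*$, so $L$ plays no role.

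\medskip\noindent\textbf{Example 1} [Convex feasibility]: Let $C_\xi$ be a random closed convex set that almost surely contains a nonempty closed convex set $C$. The family is \emph{linearly regular} with constant $\chi\ge1$ if
\begin{equation}\label{linreg}
\dist(x,C)^2\le\chi\,\E[\dist(x,C_\xi)^2]\qquad\forall x\in\rset^d.
\end{equation}
Then $F(x,\xi)=\frac12\dist(x,C_\xi)^2$ belongs to the first regime, with $X^*=C$, $L=2$ and $\mu=1/\chi$.

\medskip\noindent\textbf{Example 2} [Empirical minimizers need not be optimal]: Let $C\subset\rset^2$ be a regular polygon with $M\ge4$ sides. Form $C_\xi$ by keeping each of its $M$ constraints independently with probability $1/2$. Every $x$ is at distance at least $\dist(x,C)/\sqrt2$ from one of the half-planes. Hence \eqref{linreg} holds with $\chi=4$, and $F(x,\xi)=\dist(x,C_\xi)$ belongs to the second regime with $\kappa=3$. Yet for $M\gg2^n$, with high probability some side is missed by all $n$ samples, and $\arg\min F_n$ is strictly larger than $X^*$. This is why our results concern a selection criterion fixed before sampling.

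\subsection{Preliminaries}

We use standard facts from \cite{Roc}. Each point $a$ of a closed convex cone $N$ lies in the relative interior of a unique face $\Phi(a)$ of $N$. Faces are closed convex cones, and the relative boundary of a face consists of faces of smaller dimension. The smallest face is the subspace $N\cap(-N)$. We also use that $\partial F(x)$ is the set of means of the measurable selections of $\partial F(x,\xi)$ \cite{Ber}.

\begin{lemma}\label{lem:face}
Let $u$ be an integrable random vector with values in a convex set $Q\subseteq\rset^d$. Then $\E u\in Q$. If $Q$ is closed and $\E u$ lies in a face $\Phi$ of $Q$, then $u\in\Phi$ almost surely.
\end{lemma}

\begin{proof}
If $\E u\notin Q$, some hyperplane through $\E u$ has $Q$ on one side. Then $u$ lies in this hyperplane almost surely, and induction on the dimension gives a contradiction. For the second claim, $Q\setminus\Phi$ is convex. If $\Prob(u\notin\Phi)>0$, then $\E[u\mid u\notin\Phi]\in Q\setminus\Phi$. So $\E u$ is a convex combination of points of $Q$ with positive weight outside $\Phi$, which is impossible for a point of a face. \qed
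\end{proof}

Finally, let $g\sim\mathcal N(a,\sigma^2I)$. For $t\ge0$, $v\in\rset^d$ and any Borel set $A$, Gaussian concentration and the Cauchy--Schwarz inequality give
\begin{align}
\Prob\big(\|g-a\|>\sigma(\sqrt d+t)\big)&\le e^{-t^2/2},\label{gtail}\\
\Prob(g+v\in A)&\le e^{\|v\|^2/(2\sigma^2)}\,\Prob(g\in A)^{1/2}.\label{gshift}
\end{align}

\section{Exact recovery under linear regularity}

In the first regime it is enough to optimize over the intersection of the sampled sets.

\begin{theorem}[Exact recovery from sampled constraints]\label{th:reg}
Assume \eqref{linreg}. Let $\varphi:\rset^d\to\rset$ be convex, and let $p$ minimize $\varphi$ over $C$. Then, with probability at least $1-2d(1-1/\chi)^n$, the point $p$ also minimizes $\varphi$ over $C_{\xi_1}\cap\dots\cap C_{\xi_n}$. If $\varphi$ is strictly convex, $p$ is then the only minimizer.
\end{theorem}

\begin{proof}
Put $N=N_C(p)$, $N_\xi=N_{C_\xi}(p)\subseteq N$ and $\hat N=\sum_{i\le n}N_{\xi_i}$. There is $w\in N$ with $-w\in\partial\varphi(p)$. It suffices to show that $w\in\hat N$ with the stated probability.

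We first claim that every unit vector $v\in N$ has a selection $u_v$ with
\begin{equation}\label{sel0}
u_v(\xi)\in N_\xi,\qquad \E u_v=v,\qquad \E\|u_v\|^2\le\chi.
\end{equation}
This is a stochastic form of the dual description of linear regularity in \cite{BBL}. Let $U$ be the set of means of selections of $N_\xi$ with second moment at most $\chi$. It is convex, and it is compact by weak compactness in $L^2$. Its support function is $h_U(y)=(\chi\E\|\Pi_{N_\xi}y\|^2)^{1/2}$. As $t\downarrow0$, the ratio $\dist(p+ty,C_\xi)/t$ is bounded by $\|y\|$ and tends to $\|\Pi_{N_\xi}y\|$, and similarly for $C$. So \eqref{linreg} gives $\ip vy\le\|\Pi_Ny\|\le h_U(y)$ for all $y$. Thus $v\in U$.

Next consider the subspace $H=N\cap(-N)$, with orthonormal basis $e_1,\dots,e_h$. For $0\ne r\in H$, Lemma \ref{lem:face} shows that $u=u_{r/\|r\|}$ lies in $H$ almost surely. Hence
\[
\E[\dist(r,N_\xi\cap H)^2]\le\E\big\|r-\|r\|u/\chi\big\|^2\le(1-1/\chi)\|r\|^2.
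\]
Let $H_t=\sum_{i\le t}(N_{\xi_i}\cap H)$ and let $e\in H$ be a unit vector. Apply the last inequality successively to the residual of the projection of $e$ onto the closure of $H_t$. This gives $\E[\dist(e,H_n)^2]\le(1-1/\chi)^n$. If $H_n\ne H$, then $H_n$ lies in a half-space $\{\ip y\cdot\le0\}$ for some unit $y\in H$, and
\[
\sum_{j=1}^h\big(\dist(e_j,H_n)^2+\dist(-e_j,H_n)^2\big)\ge\sum_{j=1}^h\ip y{e_j}^2=1.
\]
By Markov's inequality, $\Prob(H\not\subseteq\hat N)\le2h(1-1/\chi)^n$.

The cone $N\cap H^\perp$ is closed and pointed. By Carath\'eodory's theorem, $w$ is an element of $H$ plus a nonnegative combination of at most $d-h$ unit vectors that span extreme rays of this cone. Let $a$ be one of them. The set $H+\rset_+a$ is a face of $N$, so it contains $u_a$ almost surely. The variable $\alpha=\ip{u_a}a\ge0$ has mean $1$ and second moment at most $\chi$, so $\Prob(\alpha>0)\ge1/\chi$. If $H\subseteq\hat N$ and some sample has $\alpha>0$, then $a\in\hat N$. Therefore $\Prob(w\notin\hat N)\le(2h+d-h)(1-1/\chi)^n$. \qed
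\end{proof}

\begin{corollary}\label{cor:reg}
Let Assumptions \ref{as1} and \ref{as2} hold with $B=0$ and $\nu=2$, and fix $x_0$. If $n\ge(1+2L/\mu)\ln(2d/\delta)$, then with probability at least $1-\delta$ the projection of $x_0$ onto $\arg\min F_n$ equals $\bar x_0$.
\end{corollary}

\begin{proof}
Let $C_\xi=\arg\min_XF(\cdot,\xi)$. At each point of $X^*$ the stochastic subgradients vanish almost surely. By separability, $X^*\subseteq C_\xi$ almost surely, and so $\arg\min F_n=\bigcap_iC_{\xi_i}$. For $x\in X$, convexity gives
\[ F(x)-F^*\le\E\big[\|\nabla F(x,\xi)\|\dist(x,C_\xi)\big]. \]
By Cauchy--Schwarz and the two assumptions,
\[ \frac\mu2\dist(x,X^*)^2\le F(x)-F^*\le L\,\E[\dist(x,C_\xi)^2]. \]
For general $x$ and $x'=\Pi_Xx$ we have $\dist(x,C_\xi)^2\ge\|x-x'\|^2+\dist(x',C_\xi)^2$ and $\dist(x,X^*)\le\|x-x'\|+\dist(x',X^*)$. Another use of Cauchy--Schwarz gives \eqref{linreg} with $C=X^*$ and $\chi=1+2L/\mu$. Apply Theorem \ref{th:reg} to $\varphi(x)=\|x-x_0\|^2$. \qed
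\end{proof}

\begin{remark}
No estimator does substantially better. Draw $x^*$ uniformly from $[0,1]^d$ and let $C=\{x^*\}$. Let $\xi\subseteq\{1,\dots,d\}$ contain each index independently with probability $1/\chi$, and put $C_\xi=\{x:x_j=x_j^*\ \forall j\in\xi\}$. Then \eqref{linreg} holds with equality. Exact recovery requires every index to appear in the sample. With $t=d(1-1/\chi)^n$, every estimator therefore fails with probability at least $1-e^{-t}$, while the bound of Theorem \ref{th:reg} is $2t$. By Example 1, the order $(L/\mu)\log d$ in Corollary \ref{cor:reg} is also necessary for $L/\mu\ge4$.
\end{remark}

\section{Exact recovery under weak sharp minima}

Throughout this section Assumptions \ref{as1} and \ref{as2} hold with $\nu=1$. We split the sample into $k$ blocks of length $b$, where
\begin{equation}\label{size}
n=kb,\qquad b=\lceil64\kappa^2\rceil,\qquad k\ge c_1\sqrt{d\ln(2d)},
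\end{equation}
and $c_1$ is a sufficiently large absolute constant.

\subsection{Exact subgradients of the sample average}

We first separate the noise at the optimum, as in \cite{CLY}. Fix $x^*\in X^*$ and a selection $g^*(\xi)\in\partial F(x^*,\xi)$ with $-\E g^*\in N_X(x^*)$. Put $z(\xi)=g^*(\xi)-\E g^*$ and $z_n=\frac1n\sum_iz(\xi_i)$, and define
\[
\tilde F(x,\xi)=F(x,\xi)-\ip{z(\xi)}x+I_X(x),\qquad \tilde F_n(x)=F_n(x)-\ip{z_n}x.
\]
The estimator does not know $z_n$. Note that $\E\|z_n\|^2\le B^2/n$.

\begin{lemma}\label{lem:center}
Almost surely, every point of $X^*$ minimizes $\tilde F(\cdot,\xi)$. Hence, for $p\in X^*$, we have $0\in\partial\tilde F(p,\xi)\subseteq N_{X^*}(p)$, and the same holds for $\partial\tilde F_n(p)$. Moreover, every unit vector $v\in N_{X^*}(p)$ has a selection with
\[
u_v(\xi)\in\partial\tilde F(p,\xi)\cap\Phi(v)\ \text{ a.s.},\qquad \E u_v=\mu v,\qquad \E\|u_v-\mu v\|^2\le4B^2,
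\]
where $\Phi(v)$ refers to the cone $N_{X^*}(p)$.
\end{lemma}

\begin{proof}
By construction, $0\in\partial\tilde F(x^*,\xi)$. For $p\in X^*$, the variable $\tilde F(p,\xi)-\tilde F(x^*,\xi)$ is nonnegative with mean zero, so it vanishes almost surely. Separability and continuity give the first claim, and the inclusions follow.

On $X$ we have $F(x)-F^*\ge\mu\dist(x,X^*)\ge\ip{\mu v}{x-p}$. Thus $\mu v=\E g+y$ for a selection $g(\xi)\in\partial F(p,\xi)$ and some $y\in N_X(p)$. Take $u_v=g-z+y$. Both $g$ and $z$ have variance at most $B^2$, and $u_v\in\Phi(v)$ by Lemma \ref{lem:face}. \qed
\end{proof}

We want to represent a given normal vector exactly as a subgradient of $\tilde F_n$. Averaging the selections does this up to an error. If the residual leaves the normal cone, further samples cannot correct it, since all their subgradients lie in the cone. The next lemma creates the room needed to stay inside.

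Let $N$ be a closed convex cone and $0<\theta\le1/2$. Call $a\in N$ \emph{$\theta$-deep} if $a+e\in\Phi(a)$ for all $e\in\spn\Phi(a)$ with $\|e\|\le\theta\|a\|$. Define the cost
\[ \psi_\theta(a)=\|a\|\exp\big(4\theta^2\dim\Phi(a)\big). \]
Deepness is invariant under positive scaling, and $\psi_\theta$ is positively homogeneous.

\begin{lemma}[Deep decomposition]\label{lem:deep}
Every $a\in N$ is a sum of at most $d+1$ vectors $a_i\in\Phi(a)$ that are $\theta$-deep and satisfy $\sum_i\psi_\theta(a_i)\le\psi_\theta(a)$.
\end{lemma}

\begin{proof}
Suppose that $a$ is not deep, and scale so that $\|a\|=1$. There is $e\in\spn\Phi(a)$ with $\|e\|\le\theta$ and $a+e\notin\Phi(a)$. The angle between $a$ and $a+e$ is at most $\arcsin\theta$. Rescaling $a+e$ therefore gives a point $a+e'\notin\Phi(a)$ with
\[ e'\in\spn\Phi(a),\qquad e'\perp a,\qquad \|e'\|^2\le\frac{\theta^2}{1-\theta^2}\le\frac43\theta^2. \]
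Let $t\in(0,1)$ be the largest number for which both points $a^\pm=a\pm te'$ lie in $\Phi(a)$. One of them lies on the relative boundary, and hence in a face of smaller dimension. Both have norm at most $1+2\theta^2/3$. Since $e^{-4\theta^2}\le1-2\theta^2$, the splitting $a=a^+/2+a^-/2$ satisfies
\[
\psi_\theta(a^+/2)+\psi_\theta(a^-/2)\le\Big(1+\frac{2\theta^2}3\Big)\frac{1+e^{-4\theta^2}}2\,\psi_\theta(a)\le\Big(1-\frac{\theta^2}3\Big)\psi_\theta(a).
\]
Split repeatedly all pieces that are not deep. Their total cost, and hence their total norm, tends to zero geometrically. So $a=\sum_ia_i'$ for a finite or countable family of nonzero deep vectors in $\Phi(a)$, with $S=\sum_i\psi_\theta(a_i')\le\psi_\theta(a)$. The point $a/S$ is the mean of a probability distribution on the points $a_i'/\psi_\theta(a_i')$, each of cost $1$. By Lemma \ref{lem:face} and Carath\'eodory's theorem, it is a convex combination of at most $d+1$ of them. \qed
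\end{proof}

Thus a depth of order $1/\sqrt d$ is available at the price of a constant factor in the total norm.

\begin{lemma}\label{lem:golf}
Assume \eqref{size} and put $J=\lceil\log_2(8d)\rceil$. Fix $p\in X^*$ and $w\in N_{X^*}(p)$ with $\|w\|\le\mu/200$. With probability at least $1-e^{-k/8}$ there is $u\in\partial\tilde F_n(p)\cap\Phi(w)$ with $\|w-u\|\le2^{-J}\|w\|$.
\end{lemma}

\begin{proof}
Let $K_t$ be the average of the sets $\partial\tilde F(p,\xi_i)$ over block $t$. It is convex and contains $0$, and $\frac1k\sum_tK_t\subseteq\partial\tilde F_n(p)$. We start with the residual $w$, and at block $t$ we subtract an element of $\frac1kK_t\cap\Phi(w)$. The residual is kept as a finite sum of vectors in $\Phi(w)$. We proceed in phases $j=1,\dots,J$, with parameters
\[
\theta_j=\sqrt{\frac j{32d}}\le\frac12,\qquad \eta_j=\min\Big\{\theta_j,\frac{100\cdot2^j}k\Big\}.
\]
Write $\psi_j=\psi_{\theta_j}$ and $\psi_0=\|\cdot\|$, so that $\psi_j\le2\psi_{j-1}$. We arrange that phase $j$ ends with total $\psi_j$-cost at most $2^{-j}\|w\|$. It then begins with total $\psi_j$-cost at most $4\cdot2^{-j}\|w\|$, and must reduce this bound by a factor $4$.

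Consider one block in phase $j$. By Lemma \ref{lem:deep}, we can rewrite the residual as a finite sum of nonzero $\theta_j$-deep vectors $a_i$ without increasing the cost. Put $v_i=a_i/\|a_i\|$, and let $\bar u_i\in K_t\cap\Phi(a_i)$ be the average of $u_{v_i}$ over the block. Call $i$ \emph{good} if $\|\bar u_i-\mu v_i\|\le\mu/2$. By Chebyshev's inequality, this fails with probability at most $16B^2/(b\mu^2)\le1/4$. By Markov's inequality, with probability at least $1/2$ the good indices carry at least half of the cost. In this case we call the block \emph{successful}. In an unsuccessful block we subtract $0$.

In a successful block, replace each good $a_i$ by
\[ a_i'=a_i-\lambda_i\bar u_i,\qquad \lambda_i=\frac{\eta_j\|a_i\|}{2\mu}. \]
Since $\|\lambda_i\bar u_i\|\le\frac34\theta_j\|a_i\|$, deepness gives $a_i'\in\Phi(a_i)$. Also $\|a_i'\|\le(1-\eta_j/4)\|a_i\|$. The total cost is therefore multiplied by at most $1-\eta_j/8$. The subtracted vector lies in $\frac1kK_t$, because
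\[
\sum_i\lambda_i\le\frac{\eta_j}{2\mu}\cdot4\cdot2^{-j}\|w\|\le\frac{200\|w\|}{\mu k}\le\frac1k.
\]

Phase $j$ is complete after $\lceil8\ln4/\eta_j\rceil\le12/\eta_j$ successful blocks. For $c_1$ large we have $k\ge1100\sqrt{dJ}$, so the number of successes needed in total is at most
\[
12\sum_{j=1}^J\Big(\sqrt{\frac{32d}j}+\frac{k2^{-j}}{100}\Big)\le136\sqrt{dJ}+0.12k\le\frac k4.
\]
Each block succeeds with probability at least $1/2$, whatever the current residual is. By induction on the number of remaining blocks, the probability that no suitable $u$ exists is at most $\Prob(\mathrm{Bin}(k,1/2)<k/4)\le e^{-k/8}$. The induction treats each fixed residual separately, so the decompositions need not be chosen measurably. \qed
\end{proof}

\begin{theorem}[Exact subgradients]\label{th:sub}
Assume \eqref{size}. For every fixed $p\in X^*$ and $w\in N_{X^*}(p)$ with $\|w\|\le\mu/300$,
\[ \Prob\big(w\notin\partial\tilde F_n(p)\big)\le e^{-k/10}. \]
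\end{theorem}

\begin{proof}
Let $\theta=1/\sqrt{32d}$ and $\rho=\mu/250$. By Lemma \ref{lem:deep}, $w$ is a sum of at most $d+1$ nonzero $\theta$-deep vectors of total norm at most $e^{1/8}\|w\|\le\rho$. So $w$ is a convex combination of $0$ and at most $d+1$ deep vectors of norm $\rho$.

Let $q$ be one of these vectors, and let $(e_l)$ be an orthonormal basis of $\spn\Phi(q)$. The targets $q\pm\theta\rho e_l$ lie in $\Phi(q)$ and have norm at most $1.2\rho\le\mu/200$. Apply Lemma \ref{lem:golf} to each of them. It gives points of $\partial\tilde F_n(p)\cap\Phi(q)$ whose distance to the targets is at most $1.2\rho/(8d)<\theta\rho/\sqrt d$. For every unit vector $y\in\spn\Phi(q)$, some target $q'$ has $\ip y{q'-q}\ge\theta\rho/\sqrt d$. Its approximation $u$ then has $\ip y{u-q}>0$. Hence $q$ cannot be separated from the approximations and lies in their convex hull.

It follows that $w\in\partial\tilde F_n(p)$, except with probability $2d(d+1)e^{-k/8}$. By \eqref{size}, this is at most $e^{-k/10}$. \qed
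\end{proof}

\subsection{Perturbed proximal point}

Theorem \ref{th:sub} concerns $\tilde F_n$, which differs from the known function $F_n$ by a linear term that depends on the sample. We mask this term by Gaussian noise. Such perturbations are used in private optimization \cite{CMS} and in \cite{ADS2}. Fix $x_0$ and $R>0$ with $\|x_0-\bar x_0\|\le R$, and put
\[
\gamma=\frac{900R}\mu,\qquad\sigma^2=\frac{R^2}{d+k},\qquad\beta=2e^{-k/10},\qquad\Lambda=e^{k/2000}.
\]
Let $\mathcal Z$ be the event $\|z_n\|^2\le20B^2/n$. It has probability at least $0.95$. On $\mathcal Z$, for $c_1$ large,
\begin{equation}\label{shift}
\frac{\|\gamma z_n\|^2}{\sigma^2}\le900^2\Big(1+\frac dk\Big)\le\frac k{1000}.
\end{equation}
So on $\mathcal Z$ the factor in \eqref{gshift} for the shifts $\pm\gamma z_n$ is at most $\Lambda$.

\begin{theorem}[One proximal step gives an exact solution]\label{th:one}
Let Assumptions \ref{as1} and \ref{as2} hold with $\nu=1$, and assume \eqref{size}. If $g\sim\mathcal N(x_0,\sigma^2I)$ is independent of the sample, then $\prox_{\gamma F_n}(g)\in X^*$ with probability at least $0.9$.
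\end{theorem}

\begin{proof}
By \eqref{gtail}, $\|g-x_0\|\le2R$ except with probability $e^{-k/2}$. In that case $w=(g-\bar g)/\gamma\in N_{X^*}(\bar g)$ has norm at most $3R/\gamma=\mu/300$. The inclusion $w\in\partial\tilde F_n(\bar g)$ says that $\prox_{\gamma\tilde F_n}(g)=\bar g$. Theorem \ref{th:sub}, applied conditionally on $g$, gives
\begin{equation}\label{proxexact}
\Prob\big(\prox_{\gamma\tilde F_n}(g)\ne\Pi_{X^*}(g)\big)\le\beta.
\end{equation}
Now $\prox_{\gamma F_n}(g)=\prox_{\gamma\tilde F_n}(g-\gamma z_n)$. Apply \eqref{gshift} conditionally on the sample, and then Jensen's inequality. The failure probability is at most $0.05+\Lambda\sqrt\beta\le0.1$. \qed
\end{proof}

\subsection{Recovering the nearest solution}

The solution in Theorem \ref{th:one} depends on $z_n$. To remove this dependence, note that $F_n$ is affine on $X^*$ with slope $z_n$. Its values at known solutions therefore reveal the linear term on their affine hull. The following routine uses this fact. Put $m=\lceil e^{k/40}\rceil$. In both algorithms below, the output is arbitrary if some step is undefined.

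\begin{algorithm}[Corrected proximal step $\mathrm{CP}(\Psi,a)$]
Given a closed proper convex function $\Psi$ and a point $a$, draw independent $g_0,\dots,g_m\sim\mathcal N(a,\sigma^2I)$. Compute $y_l=\prox_\Psi(g_l)$ for $1\le l\le m$. Let $A$ be their affine hull, and let $\ell$ be the affine function on $A$ with $\ell(y_l)=\Psi(y_l)$ for all $l$. Return
\[ \arg\min_{y\in A}\ \Psi(y)-\ell(y)+\frac12\|y-g_0\|^2. \]
\end{algorithm}

\begin{lemma}\label{lem:cp}
Let $T$ be a fixed nonempty closed convex set, and let $\Psi$ depend on the sample. Suppose that $\tilde\Psi=\Psi-\gamma\ip{z_n}\cdot$ is almost surely finite and constant on $T$, and that
\[ \Prob\big(\prox_{\tilde\Psi}(g_0)\ne\Pi_T(g_0)\big)\le\beta. \]
Then the probability that $\mathcal Z$ holds and $\mathrm{CP}(\Psi,a)\ne\Pi_T(g_0)$ is at most $e^{-k/100}$.
\end{lemma}

\begin{proof}
All the events below are intersected with $\mathcal Z$. Put $y_l'=\Pi_T(g_l-\gamma z_n)$ for $0\le l\le m$. As in the proof of Theorem \ref{th:one}, we have $y_l=y_l'$ for all $l\ge1$, except with probability $m\Lambda\sqrt\beta$.

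Let $A'$ be the affine hull of $y_1',\dots,y_m'$. Given the sample, the points $y_0',\dots,y_m'$ are exchangeable, and at most $d+1$ of them lie outside the affine hull of the others. So $y_0'\notin A'$ has probability at most $(d+1)/m$. Apply \eqref{gshift} to $g_0-\gamma z_n$, conditionally on the sample and $g_1,\dots,g_m$, and then use Jensen's inequality. It follows that $\Pi_T(g_0)\notin A'$ has probability at most $\Lambda\sqrt{(d+1)/m}$.

Suppose that neither exceptional event occurs and that $\prox_{\tilde\Psi}(g_0)=\Pi_T(g_0)$. Since all $y_l$ lie in $T$, the functions $\Psi-\ell$ and $\tilde\Psi$ differ by a constant on $A=A'$. The routine thus minimizes $\tilde\Psi+\frac12\|\cdot-g_0\|^2$ over a set that contains its global minimizer $\Pi_T(g_0)$. Finally, for $c_1$ large,
\[ \beta+m\Lambda\sqrt\beta+\Lambda\sqrt{(d+1)/m}\le e^{-k/100}, \]
which proves the lemma. \qed
\end{proof}

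The point $\Pi_T(g_0)$ does not depend on the sample, so the same sample can be used again. This allows us to perform facial reduction \cite{BW} on a subdifferential of $F_n$.

\begin{algorithm}[Identification of the optimal set]\label{alg:id}
Compute $q=\mathrm{CP}(\gamma F_n,x_0)$ and $D_0=\gamma\partial F_n(q)$. For $t=1,\dots,32d$ compute
\[ y_t=\mathrm{CP}(h_{D_{t-1}},0),\qquad D_t=\arg\max_{v\in D_{t-1}}\ip v{y_t}. \]
Return the closed convex set $\hat X=\bigcap_{v\in D_{32d}}\arg\min\big(\gamma F_n-\ip v\cdot\big)$.
\end{algorithm}

\begin{theorem}[Exact recovery of a prescribed solution]\label{th:id}
Let Assumptions \ref{as1} and \ref{as2} hold with $\nu=1$, and assume \eqref{size} and $\|x_0-\bar x_0\|\le R$. Fix a convex function $\varphi:\rset^d\to\rset$ and a minimizer $p$ of $\varphi$ over $X^*$. With probability at least $0.9$, we have $X^*\subseteq\hat X$ and $p$ minimizes $\varphi$ over $\hat X$. In particular,
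\[ \Prob\big(\Pi_{\hat X}(x_0)=\bar x_0\big)\ge0.9. \]
\end{theorem}

\begin{proof}
Let $g^{(t)}$ be the vector $g_0$ drawn in call $t=0,\dots,32d$ of CP. Define an ideal run by
\begin{gather*}
q^*=\Pi_{X^*}(g^{(0)}),\qquad N_0=N_{X^*}(q^*),\\
y_t^*=\Pi_{N_{t-1}^\circ}(g^{(t)}),\qquad N_t=N_{t-1}\cap(y_t^*)^\perp.
\end{gather*}
These objects are independent of the sample. Put $\tilde D_t=\gamma\partial\tilde F_n(q^*)\cap N_t$ and $D_t^*=\gamma z_n+\tilde D_t$. By Lemma \ref{lem:center}, $D_0^*=\gamma\partial F_n(q^*)$ and $0\in\tilde D_t$. The function $\ip\cdot{y_t^*}$ is nonpositive on $\tilde D_{t-1}$ and vanishes at $0$. Hence its set of maximizers over $D_{t-1}^*$ is $D_t^*$.

We first show that the algorithm follows the ideal run. For call $0$, Lemma \ref{lem:cp} applies with $T=X^*$, by \eqref{proxexact}. For call $t\ge1$, condition on $g^{(0)},\dots,g^{(t-1)}$ and consider the ideal input $\Psi=h_{D_{t-1}^*}$, with $T=N_{t-1}^\circ$. Then $\tilde\Psi=h_{\tilde D_{t-1}}$ vanishes on $T$. By Moreau's decomposition,
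\[ \prox_{\tilde\Psi}(g)=g-\Pi_{\tilde D_{t-1}}(g),\qquad \Pi_T(g)=g-\Pi_{N_{t-1}}(g). \]
These points agree if $w=\Pi_{N_{t-1}}(g)/\gamma$ belongs to $\partial\tilde F_n(q^*)$. We have $w\in N_0$, and $\|w\|\le\mu/300$ if $\|g\|\le2R$. So \eqref{gtail} and Theorem \ref{th:sub} verify the hypothesis of Lemma \ref{lem:cp}. The first deviation from the ideal run must occur in a call whose input is ideal. The probability of a deviation is therefore at most $0.05+(32d+1)e^{-k/100}$.

Next, let $H=N_0\cap(-N_0)$. Every $y_t^*$ is orthogonal to $H$, so $H\subseteq N_t$ for all $t$. If $N_{t-1}\ne H$, then $N_{t-1}$ is not a subspace, and it lies in a half-space of $V=\spn N_{t-1}$. The vector $y_t^*$ is orthogonal to $V$ only if $\Pi_V(g^{(t)})\in N_{t-1}$, which has probability at most $1/2$. Otherwise $\dim N_t<\dim N_{t-1}$. Hence
\[ \Prob(N_{32d}\ne H)\le\Prob\big(\mathrm{Bin}(32d,1/2)<d\big)\le e^{-4d}<0.02. \]

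Suppose that the run is ideal and that $N_{32d}=H$. Then
\[ \hat X=\bigcap_{v\in\gamma\partial\tilde F_n(q^*)\cap H}\arg\min\big(\gamma\tilde F_n-\ip v\cdot\big). \]
Each function here is minimized at $q^*$. It is also constant on $X^*$, because $\pm v\in N_{X^*}(q^*)$. Since $v=0$ is allowed, we obtain
\[ X^*\subseteq\hat X\subseteq\arg\min\tilde F_n. \]

Finally, choose $w\in N_{X^*}(p)$ with $-w\in\partial\varphi(p)$, and $\lambda>0$ with $\|\lambda w\|\le\mu/300$. By Theorem \ref{th:sub}, $\lambda w\in\partial\tilde F_n(p)$ except with probability $e^{-k/10}$. Then $\ip w{x-p}\le0$ on $\arg\min\tilde F_n$, so $p$ minimizes $\varphi$ over $\hat X$. For $c_1$ large, the exceptional probabilities add up to less than $0.1$. \qed
\end{proof}

\begin{remark}
The point $\bar x_0$ is deterministic. Taking the most frequent output of $O(\log(1/\delta))$ independent runs therefore raises the success probability to $1-\delta$. The sample size does not depend on $R$, so any crude bound will do. Algorithm \ref{alg:id} solves $\exp(O(k))$ convex problems, so Theorem \ref{th:id} is a statement about samples and gives no efficient method.
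\end{remark}

\section{Lower bounds under weak sharp minima}

We now show that about $\kappa^2\sqrt d$ samples are necessary. The optimal set will be one ray hidden among exponentially many nearly orthogonal rays. Each informative sample excludes half of the false rays. The use of random subsets of such directions comes from Feldman's lower bound for empirical minimizers \cite{Fel}. Here we also need a sharp objective, and the bound must hold for all estimators.

We use the restricted isometry property of random sign matrices \cite[Thm.~9.2]{FR}. There is $c_0$ such that, for integers $s,M\ge2$ with $d-1\ge c_0s\ln M$, some matrix $W\in\rset^{(d-1)\times M}$ with unit columns $w_j$ satisfies $\frac34\|a\|^2\le\|Wa\|^2\le\frac54\|a\|^2$ for every $a$ with at most $s$ nonzero entries.

Let $s\ge64$ and $\theta=1/\sqrt s$. Let $V\in\rset^{d\times M}$ have the unit columns $v_j=(\sqrt{1-\theta^2}\,w_j,\ \theta)$. For $j\ne l$ we have $\ip{v_j}{v_l}\le1/4+\theta^2<1/2$, and hence $\|v_j-v_l\|>1$. Split any $a\in\rset^M$ into groups of $s$ entries in decreasing order of magnitude. The norms of all groups after the first add up to at most $\theta\|a\|_1$. The triangle inequality then gives
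\begin{equation}\label{rip}
\frac34\|a\|-2\theta\|a\|_1\le\|Va\|\le2\|a\|+3\theta\|a\|_1\qquad\forall a\in\rset^M.
\end{equation}
For $S\subseteq\{1,\dots,M\}$ define the convex $1$-Lipschitz function
\[ f_S(x)=\min\big\{\|x-Va\|+\theta\|a\|_1:\ a\ge0,\ a_l=0\ \ \forall l\notin S\big\}. \]
Under the distribution $\Prob_j$, the set $S$ contains $j$, and it contains each other index independently with probability $1/2$.

\begin{lemma}\label{lem:ray}
The function $G_j(x)=\E_j[f_S(x)]-\theta\ip{v_j}x$ vanishes on the ray $\rset_+v_j$ and satisfies $G_j(x)\ge\dist(x,\rset_+v_j)/70$ for all $x\in\rset^d$.
\end{lemma}

\begin{proof}
Let $a^S$ attain the minimum in $f_S(x)$, and let $a=\E_ja^S$. Let $a'$ be $a$ with entry $j$ set to zero. Put $\rho=\E_j\|x-Va^S\|$ and $\tau=\theta\|a'\|_1$. Then $\|x-Va\|\le\rho$, and so $\ip{v_j}x\le\rho+a_j+\|a'\|_1/2$. It follows that
\[ G_j(x)=\rho+\theta a_j+\tau-\theta\ip{v_j}x\ge(\rho+\tau)/2. \]
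Let $e=a^S-a$. Separating entry $j$ from the others gives $\E_j\|e\|_1\le\E_j\|e\|+2\|a'\|_1$. By \eqref{rip} and $\theta\le1/8$,
\[ 2\rho\ge\E_j\|Ve\|\ge\frac12\E_j\|e\|-4\tau. \]
The restriction of $e$ to the complement of $S$ has mean $-a'/2$. Hence $\E_j\|e\|\ge\|a'\|/2$, and $\|a'\|\le8\rho+16\tau$. Using \eqref{rip} again,
\[ \dist(x,\rset_+v_j)\le\rho+\|Va'\|\le17\rho+35\tau\le70\,G_j(x). \]
Finally, $f_S(tv_j)\le\theta t$ for $t\ge0$ and $j\in S$, so $G_j\le0$ on the ray. \qed
\end{proof}

\begin{theorem}[Lower bound for all estimators]\label{th:lb}
Let $\kappa=B/\mu\ge140$, $R>0$, $X=\rset^d$ and $x_0=(0,\dots,0,R)$. Let $k\ge1$ be an integer.
\begin{itemize}
\item[(a)] Suppose that $d\ge c_2k^2$ and $n\le c_3\kappa^2k$. For every estimator $\hat x$ there is a problem satisfying Assumptions \ref{as1} and \ref{as2}, with $L=0$, $\nu=1$ and $\|x_0-\bar x_0\|\le R$, for which
\[ \Prob\Big(\|\hat x-\bar x_0\|\le\frac R{16\sqrt k}\Big)<0.1. \]
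\item[(b)] Suppose that $d\ge c_2k^3$ and $n\le c_3\kappa k$. Then the same holds with accuracy $R/(16k)$, for a problem in which every $F(\cdot,\xi)$ is $B$-Lipschitz.
\end{itemize}
\end{theorem}

\begin{proof}
Take $M=2^{k+5}$. Problem $j$ has the sampled function
\[
F(x,\xi)=\begin{cases}
(70\mu/\pi_1)f_S(x),\quad S\sim\Prob_j,&\text{with probability }\pi_1,\\
-(70\mu\theta/\pi_2)\ip{v_j}x&\text{with probability }\pi_2,\\
0&\text{otherwise.}
\end{cases}
\]
Then $F=70\mu G_j$. By Lemma \ref{lem:ray}, Assumption \ref{as2} holds with $X^*=\rset_+v_j$, and $\bar x_0=R\theta v_j$. We choose the parameters as follows:
\begin{align*}
\text{(a)}\quad&s=64k,&&\pi_1=2(70/\kappa)^2,&&\pi_2=\pi_1\theta^2,\\
\text{(b)}\quad&s=64k^2,&&\pi_1=70/\kappa,&&\pi_2=\pi_1\theta.
\end{align*}
In both cases $\pi_2\le\pi_1\le1/2$, and the matrix $W$ exists if $c_2$ is large. In case (a), the subgradients have second moment at most $(70\mu)^2(1/\pi_1+\theta^2/\pi_2)=B^2$. In case (b), they have norm at most $B$.

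For $c_3$ small we have $n\pi_1\le k/20$, and hence $n\pi_2\le1/160$. Except with probability $1/20+1/160$, the sample therefore contains $k'\le k$ functions of the first kind and none of the second. Draw $j$ uniformly, condition on such a pattern of kinds, and reveal the $k'$ sets $S$ to the estimator. The posterior distribution of $j$ is uniform on their intersection. Its size $Z$ is distributed as $1+\mathrm{Bin}(M-1,2^{-k'})$, so
\[ \E[1/Z]\le2^{k'}/M\le1/32. \]
The points $R\theta v_j$ are more than $R\theta$ apart. Thus $\hat x$ is within $R\theta/2$ of at most one of them. The success probability, averaged over $j$, is at most $1/20+1/160+1/32<0.1$. Some $j$ therefore gives the claim. \qed
\end{proof}

We can now prove \eqref{main}. Fix $d$, $B$, $\mu$ and $R$. Let $n^*(\epsilon)$ be the least $n$ for which some estimator achieves $\Prob(\|\hat x-\bar x_0\|\le\epsilon R)\ge0.9$, for all problems satisfying Assumptions \ref{as1} and \ref{as2} with $\nu=1$ and all $x_0$ with $\|x_0-\bar x_0\|\le R$. We read $0^{-2}$ as $\infty$.

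\begin{theorem}[Sample complexity of the nearest solution]\label{th:minimax}
For $\kappa\ge140$, $d\ge c_2$ and $0\le\epsilon\le1/16$,
\[
c_4\,\kappa^2\min\{\epsilon^{-2},\sqrt d\}\le n^*(\epsilon)\le c_5\,\kappa^2\min\{\epsilon^{-2},\sqrt{d\ln d}\}.
\]
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{th:lb}(a) with
\[ k=\big\lfloor\min\{(16\epsilon)^{-2},\sqrt{d/c_2}\}\big\rfloor\ge1. \]
Theorem \ref{th:id} gives the upper bound of order $\kappa^2\sqrt{d\ln d}$.

The other upper bound is a standard stability argument. Put $\lambda=R/\mu$. The normal vector $(x_0-\bar x_0)/\lambda$ has norm at most $\mu$. As in Lemma \ref{lem:center}, it equals $\E g+y$ for a selection $g(\xi)\in\partial F(\bar x_0,\xi)$ and some $y\in N_X(\bar x_0)$. With $g_n=\frac1n\sum_ig(\xi_i)$, this gives
\[ \bar x_0=\prox_{\lambda F_n}\big(x_0+\lambda(g_n-\E g)\big). \]
Since the proximal map is nonexpansive, $\E\|\prox_{\lambda F_n}(x_0)-\bar x_0\|^2\le\kappa^2R^2/n$. By Markov's inequality, $n\ge10\kappa^2/\epsilon^2$ samples suffice. \qed
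\end{proof}

\noindent\textbf{Conclusions}: In both regimes of linear convergence, the nearest solution is determined exactly by a number of samples that depends only on the dimension and the condition number. This number is logarithmic in $d$ under linear regularity. Under weak sharp minima with bounded second moments it is of order $\kappa^2\sqrt d$, up to a factor $\sqrt{\log d}$. In particular, in the second regime no method converges to the nearest solution at a dimension-free linear rate. We have not removed the factor $\sqrt{\log d}$, and our estimator of the nearest solution is not efficient. For uniformly Lipschitz samples, our bounds leave the exponent of $d$ between $1/3$ and $1/2$. Finally, Theorem \ref{th:lb} concerns the nearest solution, and we do not know whether finding an arbitrary exact solution also needs a power of $d$.

\end{document}
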